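# Near-Optimal Active Classification under Every Submodular Regularizer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *regularized classification*, each of $n$ points has a hidden binary label, and revealing a label costs one *probe*. A classifier pays for the points it gets wrong, plus a known nonnegative penalty $R$. The goal is to come within a factor $1+\epsilon$ of the smallest possible payment. When $R$ only forbids non-monotone classifiers, Tao and Wang showed that $\tilde O(w/\epsilon^2)$ probes suffice, where $w$ is the dominance width. Their proof needs a partition into chains, which has no counterpart for most other penalties.

We characterize the probing cost for *every submodular* $R$. This covers hard and soft monotonicity, cuts in directed graphs and hypergraphs, and sums of these. Let $N_\epsilon$ be the length of the shortest list that contains a $(1+\epsilon)$-approximate classifier for every labeling. About $\log N_\epsilon$ probes are necessary, even if a probe may ask an arbitrary yes/no question about all the labels. We prove that $\tilde O(\epsilon^{-2}\log N_\epsilon)$ single-label probes achieve ratio $1+(1+\gamma)\epsilon$, for any constant $\gamma>0$. None of the factor $\epsilon^{-2}$, the slack $\gamma$, and submodularity can be dropped. The result is information-theoretic, and it cannot be attained in polynomial time when $R$ is given by an evaluation oracle.

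**KEYWORDS:** Active Learning; Monotone Classification; Submodular Functions; Graph Cuts

## 1 INTRODUCTION

Tao and Wang [26] proved two things about finding an accurate monotone classifier. If the labels are known, the problem is a minimum cut. If they are hidden, a near-optimal classifier can be found from few of them, even though its error cannot be estimated to a constant factor. The two proofs are unrelated: the first uses flows, and the second uses a search along each chain of a Dilworth partition.

We show that submodularity, the property behind the first result, also explains the second. It suffices, with no order on the points, to make single labels nearly as useful as any other bits of information about the input.

### 1.1 Problem Definitions

**Active regularized classification.** Let $P$ be a set of $n\ge2$ points. We identify a *labeling* $y$, and likewise a *classifier* $h$, with the subset of $P$ to which it assigns 1. A *regularizer* is a function $R:2^P\to[0,\infty]$, not identically $\infty$, that is *submodular*:
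$$R(h\cup h')+R(h\cap h')\le R(h)+R(h').$$
With $\triangle$ denoting symmetric difference, define
$$\mathit{cost}_y(h)=|h\triangle y|+R(h),\qquad \mathit{opt}(y)=\min_h \mathit{cost}_y(h).$$
The classifier $h$ is *$c$-approximate* for $y$ if $\mathit{cost}_y(h)\le c\cdot \mathit{opt}(y)$. An algorithm knows $P$ and $R$, and a *probe* of $v\in P$ tells it whether $v\in y$. The labeling is arbitrary, and $\mathit{opt}(y)$ is unknown.

> **Problem 1.** Given $P$, $R$, and a ratio $c\ge 1$, find a $c$-approximate classifier with as few probes as possible.

The following are regularizers, as is any sum of them.

- **Monotonicity.** Here $P\subset\mathbb R^d$, and $u$ *dominates* $v$ if it is at least as large in every coordinate. Such a pair is *violated* by $h$ if $v\in h$ and $u\notin h$. Set $R(h)=0$ if no pair is violated, and $R(h)=\infty$ otherwise. This is the problem of [24, 25, 26]. The *width* $w$ is the size of a largest subset of $P$ in which no point dominates another.
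- **Soft monotonicity.** Charge $\lambda>0$ for each violated pair.
- **Cuts.** Charge the weight of the edges leaving $h$ in a graph, directed graph, or hypergraph on $P$. This gives min-cut classification [1] and graph-cut image restoration [12].

In entity matching, for example, these penalties let one put a price on unexplainable verdicts, or ask that pairs with similar scores receive the same verdict.

**Lists.** An *$\epsilon$-list* is a set of classifiers that contains a $(1+\epsilon)$-approximate classifier for every labeling. Let $N_\epsilon=N_\epsilon(R)$ be the smallest size of an $\epsilon$-list. This is a covering number, and its definition involves no probing.

**Math conventions.** We write $\log x$ for $1+\log_2x$, and $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. For a vector $p$ indexed by $P$ and a set $C\subseteq P$, let $p(C)=\sum_{v\in C}p_v$.

### 1.2 Previous Results

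**Monotone classification.** If the labels are promised to be monotone, Linial and Saks [18] showed that the optimal number of probes is proportional to the logarithm of the number of monotone labelings. For arbitrary labels, Tao [24] obtained expected ratio 2 with $O(w\log\frac nw)$ expected probes. Tao and Wang [26] obtained ratio $1+\epsilon$ with $O(\frac{w}{\epsilon^2}\log\frac nw\log n)$ probes. Tao [25] proved that expected ratio $1+\epsilon$ requires $\Omega(w/\epsilon^2)$ probes on some point sets.

**General hypothesis classes.** These correspond to penalties with values in $\{0,\infty\}$, not necessarily submodular. Moakhar et al. [19] achieve ratio $1+\epsilon$ with roughly $\theta^2\cdot\mathrm{VC}/\epsilon^2$ probes, where $\theta$ is the disagreement coefficient and $\mathrm{VC}$ is the VC dimension. For additive error, Hanneke [16] attains the optimal leading term, with a second term involving the product of the star number and the VC dimension. Price and Zhou [21] compete with the best algorithm up to a factor of the logarithm of the class size. On monotone classifiers, each of these bounds can be quadratic in $w$ or worse. Relative guarantees with nearly linear dependence on the dimension are known for $\ell_1$ regression over a subspace [5, 20].

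**Cuts.** Guillory and Bilmes [14, 15] studied undirected cuts and symmetric submodular functions. They probe a fixed set $Q$ and make $O(R(y)/\Psi(Q))$ mistakes, where $\Psi(Q)$ is the minimum of $R(T)/|T|$ over nonempty $T\subseteq P\setminus Q$. The choice of $Q$ has been studied on trees [4] and on general graphs [6, 17]. This guarantee differs from ours, and it can require far more labels. On the complete graph with edge weights $\lambda/n$, we have $\Psi(Q)\le\lambda|Q|/n$ for $Q\ne P$. For constant $\lambda$, a bound of $O(R(y))$ mistakes therefore needs $|Q|=\Omega(n)$. Corollary 3 below uses $\tilde O(1/\epsilon^2)$ probes on this graph once $\lambda\ge8/\epsilon$.

We know of no earlier characterization of the cost of Problem 1 for general cut functions, even undirected ones.

### 1.3 Our Results

A counting argument gives the benchmark.

**Theorem 1.** *Suppose that an algorithm asks at most $q$ arbitrary yes/no questions about $y$ and, for every $y$, returns a $(1+\epsilon)$-approximate classifier with probability at least $2/3$. Then $q\ge\log_2N_\epsilon-\log_2n$.*

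Our main result is that probes nearly meet this benchmark for every regularizer.

**Theorem 2.** *Fix a constant $\gamma\in(0,1]$. For every regularizer $R$ and every $\epsilon\in(0,1]$, there is an algorithm that makes*
$$O\!\left(\frac{\log N_\epsilon}{\epsilon^2}\cdot\log^4 n\right)$$
*probes and, for every labeling, returns a $(1+(1+\gamma)\epsilon)$-approximate classifier with probability at least $1-1/n^2$.*

We note three points.

- The two theorems apply to each individual $R$. If $q\ge1$ questions of any kind achieve ratio $1+\epsilon$, then $\tilde O(q/\epsilon^2)$ probes achieve ratio $1+1.01\epsilon$. Up to these losses, the Linial–Saks theorem extends to adversarial labels and to all submodular penalties.
- The probe bound holds on every run. Its hidden constant is $2^{O(1/\gamma^2)}$ and does not depend on $R$.
- The theorem extends to ordinal labels and integer point weights (Section 4.3).

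Designing an active algorithm is thereby reduced to counting. Here are four examples.

**Corollary 3.** *Ratio $1+2\epsilon$ is achievable, with probability at least $1-1/n^2$, using $\tilde O(\kappa/\epsilon^2)$ probes whenever the regularizer is pointwise at least one of the following.*

1. *Monotonicity, with $\kappa=w$.*
2. *Soft monotonicity at price $\lambda$, with $\kappa=w(1+\frac1{\epsilon\lambda})$.*
3. *The cut function of a weighted undirected graph, with $\kappa$ the number of Laplacian eigenvalues below $8/\epsilon$.*
4. *Monotonicity on the grid $[g]^d$ plus a charge $\lambda$ per cut grid edge, with $\kappa=(1+\frac g{\epsilon\lambda})^{d-1}$. Here $d$ is constant and $g$ is a power of 2.*

Item 1 recovers the bound of [26], with more logarithmic factors. In item 4 the width is $\Theta(g^{d-1})$, so a smoothness penalty can take the cost far below the width.

The losses and the hypothesis in Theorem 2 are needed. In the next two theorems, the required success probability is $2/3$.

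**Theorem 4.** *Fix $\epsilon\in(0,1/8]$, and let $n$ be odd and sufficiently large.*

1. *Some regularizer has $N_\epsilon\le2$ but requires $\Omega(1/\epsilon^2)$ probes for ratio $1+2\epsilon$.*
2. *Some regularizer has $N_\epsilon\le2$ but requires $\Omega(n)$ probes for ratio $1+\epsilon$.*
3. *Some non-submodular penalty has $N_0\le n+1$ but requires $\Omega(n)$ probes for any finite ratio.*

Finally, we consider CPU time. With all labels known, a finite-valued instance can be solved in polynomial time from evaluations of $R$ [13]. For monotone classification, [26] turned an efficient passive algorithm into an efficient active one. No such conversion exists in general.

**Theorem 5.** *Fix $\epsilon\in(0,1]$. There is a family of finite-valued regularizers with $N_\epsilon=O(n)$ on which any algorithm that accesses $R$ only through evaluations needs $\Omega(n)$ probes or $2^{\Omega(n)}$ evaluations to achieve ratio 3.*

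## 2 PRELIMINARIES

**The optimum as a function of the labels.** Submodularity of $R$ enters our proof only through the following standard fact.

**Lemma 6.** *The function $\mathit{opt}$ is finite, nonnegative, and submodular. It also satisfies $|\mathit{opt}(y)-\mathit{opt}(y')|\le|y\triangle y'|$.*

*Proof.* Only submodularity is not immediate. Let $h$ and $h'$ be optimal for $y$ and $y'$. Checking one point at a time gives
$$|(h\cup h')\triangle(y\cup y')|+|(h\cap h')\triangle(y\cap y')|\le|h\triangle y|+|h'\triangle y'|.$$
Now add the submodular inequality for $R$. ∎

**Unions of sparse random sets.** A function is *supermodular* if its negation is submodular. The first step of the next proof is a form of a lemma of Buchbinder et al. [3].

**Lemma 7.** *Let $\psi:2^C\to\mathbb R$ be supermodular and nondecreasing, with $\psi(\emptyset)=0$. Let $D_1,\dots,D_m$ be i.i.d. random subsets of $C$ with $\Pr[v\in D_1]\le\delta/m$ for all $v$. Then*
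$$\mathbf E\,\psi(D_1\cup\dots\cup D_m)\ge(1-\delta)\,m\,\mathbf E\,\psi(D_1).$$

*Proof.* Fix $D=\{v_1,\dots,v_t\}$, and let $Z\subseteq D$ be a random set containing each point with probability at most $\delta$. By supermodularity,
$$\psi(Z)\le\sum_{i}\mathbb 1_{v_i\in Z}\,\big(\psi(\{v_1,\dots,v_i\})-\psi(\{v_1,\dots,v_{i-1}\})\big).$$
The increments are nonnegative, so $\mathbf E\,\psi(Z)\le\delta\psi(D)$.

Now let $Y_k=D_1\cup\dots\cup D_k$. Supermodularity gives
$$\psi(Y_k)-\psi(Y_{k-1})\ge\psi(D_k)-\psi(D_k\cap Y_{k-1}).$$
Condition on $D_k$ and apply the first step to $Z=D_k\cap Y_{k-1}$. The right side then has expectation at least $(1-\delta)\mathbf E\,\psi(D_k)$. Sum over $k$. ∎

**Maxima.** If $W_1,\dots,W_N$ satisfy $\mathbf E\,e^{W_i}\le1$, Jensen's inequality gives
$$\mathbf E\max_iW_i\le\ln N.\tag{1}$$
Together with Hoeffding's lemma, this has the following consequence. If the means of $N$ functions with values in $[0,1]$ are estimated from $s$ i.i.d. samples, the expected largest error is at most $\sqrt{\ln(2N)/(2s)}$.

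**Entropy.** Let $H(x)$ and $\mathrm{KL}(x\|p)$ be the entropy and relative entropy of Bernoulli variables, in nats. We use
$$H(x)\le x\ln(e/x)\le x\ln n+1/n\tag{2}$$
and, for $\alpha>0$,
$$\alpha x\le \mathrm{KL}(x\|p)+(e^\alpha-1)p.\tag{3}$$
The second inequality in (2) is the tangent bound at $x=1/n$. Inequality (3) follows from the variational bound $\mathrm{KL}(x\|p)\ge\alpha x-\ln(1-p+pe^\alpha)$.

## 3 ACTIVE CLASSIFICATION WITH A KNOWN PRIOR

In this section, $y$ is drawn from a known but arbitrary distribution. Section 4 removes this assumption.

We may assume $\epsilon\ge1/n$, since otherwise Theorem 2 permits probing every point. Fix an $\epsilon$-list $L$ of size $N=N_\epsilon$; all its members have finite penalty. Let $\delta=2^{-r}$ be the largest power of 2 not exceeding $\gamma/8000$. Set $\ell=1/\delta^2$ and $K=2^\ell$. These quantities depend only on $\gamma$.

**Lemma 8.** *For every distribution of $y$, some algorithm makes $O(\epsilon^{-2}\log N\log^3n)$ probes and returns a classifier $h$ of finite penalty with*
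$$\mathbf E\,\mathit{cost}_y(h)\le(1+\epsilon)\,\mathbf E\,\mathit{opt}(y)+200\,\delta\epsilon\,(\mathbf E\,\mathit{opt}(y)+1).$$

### 3.1 The Rationale

Suppose that all the points worth probing lie in a set of size $O(\mathit{opt}(y))$. A uniform sample of $O(\epsilon^{-2}\log N)$ of them then identifies a good member of $L$. The difficulty comes from a large region where each point is unlikely to have label 1, but where the few 1's form a pattern that a good classifier must capture. Sampling may miss that pattern. For general penalties, this difficulty cannot be overcome (Theorem 4, item 3).

For submodular penalties, we overlay the pattern with many independent copies of itself. The benefits of capturing the copies add up, by Lemma 7. Their union is dense enough to be sampled, and $L$ must serve it, because $L$ serves every labeling. So if the pattern matters, a small sample is informative about the union. The copies are identically distributed, so the sample is also informative about each one of them. The copies exist only in the analysis.

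We measure information by the sum of the marginal entropies, as in correlation rounding [22]. Unions of independent samples were combined with entropy by Gilmer [11], and were applied to sparsification by Brakensiek and Guruswami [2].

### 3.2 Dividing the Points into Windows

Fix a distribution $\mu$ of $y$, and define
$$p_v=\Pr[v\in y],\qquad S=\{v:p_v>1/2\},\qquad a_v=\min\{p_v,1-p_v\},$$
$$F=\mathbf E\,\mathit{opt}(y),\qquad \Lambda=F+a(P)+1.$$
We grow $S$ by parametric submodular minimization (see [10]). Let $\Omega_0=S$. For $i\ge1$, let $\Omega_i$ be a minimizer of
$$\mathit{opt}(\Omega)+|\Omega|-2^{i+1}p(\Omega)\quad\text{over all }\Omega\supseteq\Omega_{i-1}.\tag{4}$$
Put $u_i=2^{-i}(\mathit{opt}(\Omega_i)+|\Omega_i\setminus S|)$.

**Lemma 9.** *The following hold.*

1. *For $i\ge1$, every $v\notin\Omega_i$ has $p_v\le2^{-i}$.*
2. *For $i\ge1$, every $h$ satisfies $\mathit{cost}_{\Omega_i}(h)\ge \mathit{opt}(\Omega_i)+2^{i+1}p(h\setminus\Omega_i)$.*
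3. *$\sum_{i\ge1}u_i\le5\Lambda$.*

*Proof.* For item 1, let $U=\{v:p_v>2^{-i}\}\setminus\Omega_i$. Adding $U$ to $\Omega_i$ changes (4) by at most $2|U|-2^{i+1}p(U)$. This is negative unless $U$ is empty.

For item 2, we may assume that $R(h)$ is finite. Comparing $\Omega_i$ with $\Omega_i\cup h$ in (4) gives
$$\begin{aligned}\mathit{opt}(\Omega_i)+2^{i+1}p(h\setminus\Omega_i)&\le \mathit{opt}(\Omega_i\cup h)+|h\setminus\Omega_i|\\&\le R(h)+|\Omega_i\setminus h|+|h\setminus\Omega_i|=\mathit{cost}_{\Omega_i}(h).\end{aligned}$$

For item 3, comparing $\Omega_i$ with $\Omega_{i-1}$ gives $u_i\le u_{i-1}/2+2p(\Omega_i\setminus\Omega_{i-1})$. Summing yields $\sum_{i\ge1}u_i\le u_0+4p(P\setminus S)$. Now $p(P\setminus S)\le a(P)$. By Lemma 6, $u_0=\mathit{opt}(S)\le F+\mathbf E|y\triangle S|=F+a(P)$. ∎

By item 3, we can choose $j\in\{r,\dots,r+\ell-1\}$ such that
$$u_j+u_{j+\ell}+u_{j+2\ell}+\dots\le5\delta^2\Lambda.\tag{5}$$
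Let $i^*$ be the first of $j,j+\ell,j+2\ell,\dots$ with $2^{-i^*}\le\delta\epsilon/n$. We define $O(\log n)$ disjoint *windows* in $P\setminus S$, each with an integer *multiplicity*.

- The *core window* is $\Omega_j\setminus S$, with multiplicity 1.
- For $i=j,j+\ell,\dots,i^*-\ell$, the *outer window* $C_i=\Omega_{i+\ell}\setminus\Omega_i$ has multiplicity $\delta2^i$.

Write $m_C$ for the multiplicity of $C$. The core window has at most $2^{r+\ell}u_j$ points, and $|C_i|/m_{C_i}\le2^{r+\ell}u_{i+\ell}$. Hence (5) gives
$$\sum_C|C|/m_C\le 5\delta^2\,2^{r+\ell}\Lambda\le K\Lambda.\tag{6}$$
Set $\Omega^+=\Omega_j$.

**The mirror image.** Complement all labelings and classifiers, including the members of $L$ and the argument of $R$. This gives another instance, with marginals $1-p_v$ and the same $a$, $F$, and $\Lambda$. Repeat the construction there, starting from $P\setminus S$. We obtain a second family of windows, all inside $S$. Let $\Omega^-$ be $S$ minus the core window of this family. Everything we prove for the first family also holds for the second, in the complemented instance.

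We now have $\Omega^-\subseteq S\subseteq\Omega^+$. The set $M=\Omega^+\setminus\Omega^-$ is the union of the two core windows, and $|M|\le2K\Lambda$ by (6). Define the *clamped labeling*
$$\bar y=(y\cap\Omega^+)\cup\Omega^-.$$
It agrees with $y$ on $M$ and with $S$ elsewhere.

### 3.3 The Algorithm

A *batch* for $\mu$ consists of
$$s=\lceil16K\ln(2N)/(\delta^2\epsilon)\rceil$$
independent uniform samples from each nonempty window of the two families. Let $p'_v$ be the conditional probability that $v\in y$, given the batch and its labels. Define
$$I_v=\mathbf E\,\mathrm{KL}(p'_v\|p_v)=H(p_v)-\mathbf E\,H(p'_v).$$
The expectations are over the batch and $y$, and the equality holds because $\mathbf E\,p'_v=p_v$. We call $\mu$ *settled* if
$$I(P)\le\delta^2\epsilon\,(a(P)+1)/16.\tag{7}$$
This condition depends only on $\mu$, so testing it takes no probes.

Let $\rho=\delta^2\epsilon/(16(2+\ln n))$ and $T=\lceil\rho^{-1}\ln(n(n+1)/(\delta\epsilon))\rceil$. Starting with the prior as $\mu$, the algorithm repeats the following at most $T$ times.

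- **If $\mu$ is not settled,** probe a batch for $\mu$, and condition $\mu$ on the answers.
- **If $\mu$ is settled,** probe $s'=\lceil8K^2\ln(2N)/(\delta\epsilon)^2\rceil$ uniform samples from $M$ (none if $M$ is empty). For each $h\in L$, use them to estimate the last term of
$$\mathit{cost}_{\bar y}(h)=R(h)+|(h\triangle S)\setminus M|+|(h\triangle y)\cap M|.$$
Return the member of $L$ with the smallest estimated cost, and stop.

If no iteration finds $\mu$ settled, the algorithm returns a minimizer of $R$. The number of probes is $O(Ts\log n+s')=O(\epsilon^{-2}\log N\log^3n)$.

### 3.4 Correctness for a Settled Distribution

Throughout this subsection, $\mu$ is settled and $y\sim\mu$. For each window $C$, define
$$\xi(C)=\frac{16}{\delta}\left(\frac{|C|\ln N}{s\,m_C}+I(C)\right).$$
The windows are disjoint. Summing over both families, and using (6), (7), and the choice of $s$, we get
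$$\sum_C\xi(C)\le3\delta\epsilon\Lambda.\tag{8}$$

#### 3.4.1 The List Cannot Follow a Union of Copies

**Lemma 10.** *Let $C$ be a window of the first family, and let $m=m_C$. Draw $y_1,\dots,y_m$ independently from $\mu$, and let $Y=(y_1\cup\dots\cup y_m)\cap C$. Then*
$$X=\max_{h\in L}\big(|h\cap Y|-(1+\delta)\,m\,p(h\cap C)\big)$$
*satisfies $\mathbf E X\le m\,\xi(C)$.*

*Proof.* Assume $C\neq\emptyset$. Draw one batch, independently of all the copies. Let $Z_h$ count how many of its $s$ samples from $C$ lie in $h\cap Y$, and put $\mathit{est}(h)=|C|Z_h/s$. Set $\alpha=\delta/4$, $\beta_-=1-e^{-\alpha}$, and $\beta_+=e^\alpha-1$. Define
$$A_1=\max_{h\in L}\big(\beta_-|h\cap Y|-\alpha\,\mathit{est}(h)\big),\qquad A_2=\max_{h\in L}\big(\alpha\,\mathit{est}(h)-\beta_+|h\cap Y|\big).$$
Given $Y$, the variable $Z_h$ is binomial with mean $z_h=s|h\cap Y|/|C|$. Therefore $\mathbf E\,e^{\beta_-z_h-\alpha Z_h}\le1$ and $\mathbf E\,e^{\alpha Z_h-\beta_+z_h}\le1$. By (1),
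$$\mathbf EA_1+\mathbf EA_2\le2|C|\ln N/s.\tag{9}$$

Let $\mathcal F$ consist of the batch together with the labels of all $m$ copies on it. Let $p'_{k,v}=\Pr[v\in y_k\mid\mathcal F]$. Since the copies are independent, $p'_{k,v}$ depends only on the batch and the labels of copy $k$. It thus has the same distribution as $p'_v$.

The value $\mathit{est}(h)$ is determined by $\mathcal F$. Taking conditional expectations in the definition of $A_2$, and applying a union bound over the copies, gives
$$\alpha\,\mathit{est}(h)\le\beta_+\sum_{k=1}^mp'_k(h\cap C)+\mathbf E[A_2\mid\mathcal F]\quad\text{for all }h\in L.$$
Combine this with the definition of $A_1$ and the identity $\beta_+/\beta_-=e^\alpha$:
$$|h\cap Y|\le e^\alpha\sum_{k=1}^mp'_k(h\cap C)+\frac{A_1+\mathbf E[A_2\mid\mathcal F]}{\beta_-}.$$
By (3), $p'_{k,v}\le e^\alpha p_v+\mathrm{KL}(p'_{k,v}\|p_v)/\alpha$. Since $e^{2\alpha}\le1+\delta$, it follows that
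$$X\le\frac{e^\alpha}{\alpha}\sum_{k=1}^m\sum_{v\in C}\mathrm{KL}(p'_{k,v}\|p_v)+\frac{A_1+\mathbf E[A_2\mid\mathcal F]}{\beta_-}.$$
Take expectations, and use (9), $e^\alpha/\alpha\le16/\delta$, and $\beta_-\ge\delta/8$. ∎

#### 3.4.2 Little Can Be Gained in an Outer Window

For an outer window $C_i$ and a set $D\subseteq C_i$, define the *gain*
$$\psi_i(D)=\mathit{opt}(\Omega_i)+|D|-\mathit{opt}(\Omega_i\cup D).$$
It measures how much cheaper it is to accommodate $D$ than to pay one unit for each of its points. By Lemma 6, $\psi_i$ is supermodular and nondecreasing, and $\psi_i(\emptyset)=0$.

**Lemma 11.** $(1+\epsilon)(1-\delta)\,\mathbf E\,\psi_i(y\cap C_i)\le\epsilon\,p(C_i)+\epsilon u_i/\delta+2\xi(C_i)$.

*Proof.* Let $m=\delta2^i$, and take $Y$ and $X$ from Lemma 10 with $C=C_i$. Some $h\in L$ is $(1+\epsilon)$-approximate for the labeling $\Omega_i\cup Y$. For this $h$,
$$\begin{aligned}(1+\epsilon)\big(\mathit{opt}(\Omega_i)+|Y|-\psi_i(Y)\big)&\ge \mathit{cost}_{\Omega_i\cup Y}(h)\\&=\mathit{cost}_{\Omega_i}(h)+|Y|-2|h\cap Y|\\ \text{(Lemma 9, item 2)}\quad&\ge \mathit{opt}(\Omega_i)+|Y|-2\big(|h\cap Y|-2^ip(h\cap C_i)\big)\\ \text{(as } 2^i\ge(1+\delta)m)\quad&\ge \mathit{opt}(\Omega_i)+|Y|-2X.\end{aligned}$$
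Rearranging gives
$$(1+\epsilon)\psi_i(Y)\le\epsilon\,(\mathit{opt}(\Omega_i)+|Y|)+2X.$$
By item 1 of Lemma 9, $p_v\le\delta/m$ on $C_i$. Lemma 7 then gives $\mathbf E\,\psi_i(Y)\ge(1-\delta)m\,\mathbf E\,\psi_i(y\cap C_i)$. We also have $\mathbf E|Y|\le m\,p(C_i)$ and $\mathit{opt}(\Omega_i)\le mu_i/\delta$. Take expectations, apply Lemma 10, and divide by $m$. ∎

#### 3.4.3 Clamping Loses Little

Let $\xi_{out}$ and $\xi_{core}$ be the sums of $\xi(C)$ over the outer and the core windows, respectively, of both families.

**Lemma 12.** $\mathbf E\big[(1+\epsilon)\mathit{opt}(\bar y)+|y\triangle\bar y|\big]\le(1+\epsilon)F+32\delta\epsilon\Lambda+4\xi_{out}$.

*Proof.* Let $z$ be any labeling that agrees with $y$ outside $S$. For each outer window $C_i$, apply submodularity to the sets $z\cap\Omega_{i+\ell}$ and $\Omega_i$. This gives
$$\mathit{opt}(z\cap\Omega_{i+\ell})-\mathit{opt}(z\cap\Omega_i)\ge|y\cap C_i|-\psi_i(y\cap C_i).$$
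Lemma 6 also gives $\mathit{opt}(z)-\mathit{opt}(z\cap\Omega_{i^*})\ge-|y\setminus\Omega_{i^*}|$. Adding these inequalities yields
$$\mathit{opt}(z\cap\Omega^+)+|y\setminus\Omega^+|\le \mathit{opt}(z)+\Gamma^+,\tag{10}$$
where
$$\Gamma^+=\sum_i\psi_i(y\cap C_i)+2|y\setminus\Omega_{i^*}|.$$

By item 1 of Lemma 9 and the choice of $i^*$, we have $\mathbf E|y\setminus\Omega_{i^*}|\le\delta\epsilon$. Sum Lemma 11 over the outer windows, using (5) and $1/(1-\delta)\le1+2\delta\le2$. Since $p(P\setminus\Omega^+)\le\Lambda$ and $\Lambda\ge1$,
$$\begin{aligned}(1+\epsilon)\,\mathbf E\,\Gamma^+&\le(1+2\delta)\,\epsilon\,p(P\setminus\Omega^+)+10\delta\epsilon\Lambda+4\sum_i\xi(C_i)+4\delta\epsilon\\&\le\epsilon\,\mathbf E|y\setminus\Omega^+|+16\delta\epsilon\Lambda+4\sum_i\xi(C_i).\end{aligned}\tag{11}$$

The mirror image of (10) states that every $z$ agreeing with $y$ on $S$ satisfies
$$\mathit{opt}(z\cup\Omega^-)+|\Omega^-\setminus y|\le \mathit{opt}(z)+\Gamma^-.\tag{12}$$
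Here $\Gamma^-$ obeys the mirror image of (11). Apply (10) with $z=y$, and then (12) with $z=y\cap\Omega^+$. As $|y\triangle\bar y|=|y\setminus\Omega^+|+|\Omega^-\setminus y|$, we obtain
$$\mathit{opt}(\bar y)+|y\triangle\bar y|\le \mathit{opt}(y)+\Gamma^++\Gamma^-.$$
Multiply by $1+\epsilon$, take expectations, and substitute (11) and its mirror image. Subtracting $\epsilon\,\mathbf E|y\triangle\bar y|$ from both sides proves the lemma. ∎

The error terms so far are proportional to $\Lambda$. We next show that $\Lambda$ is comparable to the expected optimum.

**Lemma 13.** $\Lambda\le4(F+1)$.

*Proof.* Let $h\in L$ be $(1+\epsilon)$-approximate for $\bar y$. Let $C=\Omega^+\setminus S$, and take $X$ from Lemma 10 with $m=1$ and $y_1=y$. Since $p_v\le1/2$ on $C$, we have $|h\cap C|\ge2p(h\cap C)$. Hence
$$|(h\triangle y)\cap C|=|y\cap C|+|h\cap C|-2|h\cap y\cap C|\ge|y\cap C|-2\delta p(C)-2X.$$
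The right side has expectation at least $(1-2\delta)a(C)-2\xi(C)$. Adding the mirror image of this bound gives
$$(1-2\delta)a(M)-2\xi_{core}\le\mathbf E|h\triangle\bar y|\le(1+\epsilon)\,\mathbf E\,\mathit{opt}(\bar y).$$
Also, $a(P\setminus M)=\mathbf E|y\triangle\bar y|$. Lemma 12 and (8) now give
$$(1-2\delta)a(P)\le(1+\epsilon)F+44\delta\epsilon\Lambda.$$
Thus $a(P)\le2F+46\delta\Lambda\le2F+\Lambda/4$. It follows that $\Lambda\le3F+1+\Lambda/4$, which implies the claim. ∎

**Lemma 14.** *If $\mu$ is settled, the returned classifier $\hat h$ satisfies*
$$\mathbf E\,\mathit{cost}_y(\hat h)\le(1+\epsilon)F+180\,\delta\epsilon\,(F+1).$$

*Proof.* The list contains a $(1+\epsilon)$-approximate classifier for $\bar y$. Choosing by estimated cost loses at most twice the largest estimation error. In expectation, this loss is at most
$$2|M|\sqrt{\ln(2N)/(2s')}\le\delta\epsilon\Lambda.$$
Moreover, $\mathit{cost}_y(\hat h)\le \mathit{cost}_{\bar y}(\hat h)+|y\triangle\bar y|$. By Lemma 12 and (8),
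$$\mathbf E\,\mathit{cost}_y(\hat h)\le(1+\epsilon)F+45\delta\epsilon\Lambda.$$
Now apply Lemma 13. ∎

### 3.5 Proof of Lemma 8

At every iteration, $\mu$ is the conditional distribution of $y$ given all the probes and answers so far. Define the potential
$$\Phi(\mu)=1+\sum_{v}H(p_v)\in[1,n+1].$$
Applying (2) to each $a_v$ gives $\Phi(\mu)\le(2+\ln n)(a(P)+1)$. A batch lowers $\Phi$ by $I(P)$ in expectation. If $\mu$ is not settled, then $I(P)>\rho\,\Phi(\mu)$.

Let $\Phi_t$ be the potential after $t$ batches, or 0 if the algorithm stops before probing $t$ batches. Then $\mathbf E\,\Phi_t\le(1-\rho)^t(n+1)$. Since $\Phi\ge1$, the probability that no iteration finds $\mu$ settled is at most $(n+1)e^{-\rho T}\le\delta\epsilon/n$.

In that event the output minimizes $R$, so its cost is at most $\mathit{opt}(y)+n$. The event therefore adds at most $\delta\epsilon$ to the expected excess cost. On every other history, Lemma 14 applies to the distribution at which the algorithm stops. Averaging over the histories proves Lemma 8. ∎

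## 4 ACTIVE CLASSIFICATION WITH ARBITRARY LABELS

### 4.1 Removing the Prior

Consider the following finite zero-sum game. One player picks a labeling $y$. The other picks a deterministic decision tree that obeys the probe bound of Lemma 8 and outputs classifiers of finite penalty. If the tree outputs $h$, the second player pays
$$\mathit{cost}_y(h)-(1+\epsilon)\mathit{opt}(y)-200\,\delta\epsilon\,(\mathit{opt}(y)+1).$$
By Lemma 8, every mixed strategy of the first player admits a reply with expected payment at most 0. The minimax theorem then gives one randomized algorithm $\mathcal A$, with the same probe bound, such that for *every* $y$,
$$\mathbf E[\mathit{cost}_y(h)-\mathit{opt}(y)]\le\epsilon\,\mathit{opt}(y)+200\,\delta\epsilon\,(\mathit{opt}(y)+1).\tag{13}$$

### 4.2 Proof of Theorem 2

Call a classifier *good* if it is $(1+(1+\gamma/2)\epsilon)$-approximate. We claim that $\mathcal A$ returns a good classifier with probability at least $\gamma/6$.

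- **Case $\mathit{opt}(y)\ge1/8$.** Here $\mathit{opt}(y)+1\le9\,\mathit{opt}(y)$, so the right side of (13) is at most $(1+\gamma/4)\epsilon\,\mathit{opt}(y)$. By Markov's inequality, the failure probability is at most $\frac{1+\gamma/4}{1+\gamma/2}\le1-\gamma/6$.
- **Case $\mathit{opt}(y)<1/8$.** The optimal classifier is $y$ itself, and every other classifier has excess cost at least $7/8$. The right side of (13) is at most $1/4$. Hence $\mathcal A$ returns $y$ with probability at least $5/7$.

Run $\mathcal A$ independently $k=\lceil(6/\gamma)\ln(2n^2)\rceil$ times. With probability at least $1-1/(2n^2)$, one of the outputs $h_1,\dots,h_k$ is good.

We select among the outputs by pairwise tests, in the manner of [7]. The difference $\mathit{cost}_y(h_i)-\mathit{cost}_y(h_j)$ is a known number plus one term $\pm1$ for each point of $h_i\triangle h_j$. Set $\zeta=\gamma\epsilon/40$. By Hoeffding's inequality, $O(\zeta^{-2}\log n)$ probes per pair estimate all these differences to within $\zeta|h_i\triangle h_j|$, with probability at least $1-1/(2n^2)$.

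Return any $h_i$ whose estimated difference against every $h_j$ is at most $\zeta|h_i\triangle h_j|$, or $h_1$ if there is none. When the estimates are accurate, the cheapest candidate $h_b$ qualifies. Any qualifying $h_i$ then satisfies
$$\mathit{cost}_y(h_i)-\mathit{cost}_y(h_b)\le2\zeta|h_i\triangle h_b|\le2\zeta\big(\mathit{cost}_y(h_i)+\mathit{cost}_y(h_b)\big).$$
Thus $\mathit{cost}_y(h_i)\le(1+8\zeta)\mathit{cost}_y(h_b)$. If $h_b$ is good, its cost is at most $2.5\,\mathit{opt}(y)$. Selection then adds at most $20\zeta\,\mathit{opt}(y)=(\gamma\epsilon/2)\mathit{opt}(y)$, which gives the claimed ratio.

The $k$ runs use $O(\epsilon^{-2}\log N\log^4n)$ probes, and selection uses $O(\epsilon^{-2}\log^3n)$. This proves Theorem 2. ∎

### 4.3 Ordinal Labels and Weights

Let $\mathcal Y$ be a family of sets that is closed under union and intersection and contains every classifier of finite penalty. Suppose that $y$ is promised to lie in $\mathcal Y$. Then Theorem 2 remains true with lists that serve only the labelings in $\mathcal Y$.

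To see this, restrict the minimization in (4) to $\mathcal Y$. For $0<t<1$, the set $\{v:p_v>t\}$ lies in $\mathcal Y$: it is the union, over all subfamilies of the support with probability above $t$, of their intersections. So $S$ and all the competitors in the proof of Lemma 9 lie in $\mathcal Y$. The list is invoked only on $\Omega_i\cup Y$ and $\bar y$, which also lie in $\mathcal Y$. The mirror image is treated in the same way.

For labels in $\{0,\dots,B\}$, replace each point $v$ by $B$ points that record whether its label is at least $1,\dots,B$. The valid encodings form such a family $\mathcal Y$, and Hamming distance between encodings is $\ell_1$ distance between label vectors. Theorem 2 therefore holds for $\ell_1$ error and any nonnegative submodular penalty on $\{0,\dots,B\}^P$, with $n$ replaced by $nB$. Known positive integer weights are handled by making copies of each point that must share a label. In that case $n$ is replaced by the total weight.

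## 5 BOUNDING THE LIST SIZE

This section proves Corollary 3. The next lemma reduces the construction of a list to rounding.

**Lemma 15.** *Let $\mathcal Z\subseteq2^P$. Suppose that every $h$ of finite penalty satisfies $|h\triangle z|\le\epsilon R(h)/2$ for some $z\in\mathcal Z$. Then $N_\epsilon\le(n+1)|\mathcal Z|$.*

*Proof.* For each $z\in\mathcal Z$ and each $t\in\{0,\dots,n\}$, put in the list a minimizer of $R$ among the sets within distance $t$ of $z$. Given $y$, let $h^*$ be optimal, let $z$ be its rounding, and let $t=|h^*\triangle z|$. The corresponding list member $h$ has $R(h)\le R(h^*)$ and $|h\triangle h^*|\le2t\le\epsilon\,\mathit{opt}(y)$. ∎

The hypothesis of Lemma 15 is preserved when $R$ increases. By Theorem 2 with $\gamma=1$, it suffices to find $\mathcal Z$ with $\log|\mathcal Z|=O(\kappa\log n)$ in each case.

**Case 1: monotonicity.** Partition $P$ into $w$ chains [8]. A monotone classifier is determined by one threshold per chain. Let $\mathcal Z$ consist of all monotone classifiers; there are at most $(n+1)^w$.

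**Case 2: soft monotonicity.** On each chain $C$, let $t$ be the set of its top $|h\cap C|$ points, and let $k=|(h\cap C)\setminus t|$. Then $h\cap C$ is at distance $2k$ from $t$, and it violates at least $k^2$ pairs in $C$.

If $k\ge4/(\epsilon\lambda)$, round $h\cap C$ to $t$. This changes $2k\le\epsilon\lambda k^2/2$ points. Otherwise, leave $h\cap C$ unchanged. Each chain has at most $(n+1)^{1+8/(\epsilon\lambda)}$ possible outcomes.

**Case 3: undirected cuts.** Let $x$ be the indicator vector of $h$. Let $x'$ be its projection onto the span of the Laplacian eigenvectors with eigenvalue below $8/\epsilon$. The Laplacian quadratic form of $x$ is the cut weight, so $\|x-x'\|_2^2\le\epsilon R(h)/8$.

Round $h$ to $z=\{v:x'_v\ge1/2\}$. Then $|h\triangle z|\le4\|x-x'\|_2^2\le\epsilon R(h)/2$. Every such $z$ is cut out by a halfspace from $n$ fixed points in $\mathbb R^\kappa$, so there are $n^{O(\kappa)}$ possibilities.

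**Case 4: monotonicity and smoothness.** Let $t$ be the largest power of 2 not exceeding $\min\{g,\max\{1,\epsilon\lambda\}\}$. Divide the grid into cubes of side $t$. Round $h$ to its majority value on each cube, breaking ties toward 1. If $t=1$, nothing changes.

Otherwise, consider a cube in which $h$ has $b$ points. Join each of them to each of the other $t^d-b$ points by the path that corrects one coordinate at a time, in a fixed order. Each directed edge carries at most $t^{d+1}/4$ such paths. Hence $\min\{b,t^d-b\}$ is at most $t/2$ times the number of cut edges in the cube. In total, at most $tR(h)/(2\lambda)\le\epsilon R(h)/2$ points change.

Because $h$ is monotone, its majority values are monotone on the grid of cubes. They are therefore determined by $(g/t)^{d-1}=O(\kappa)$ thresholds. This completes the proof of Corollary 3. ∎

## 6 LOWER BOUNDS

### 6.1 Proof of Theorem 1

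Draw $n$ independent random strings for the algorithm. For a fixed $y$, all of them fail with probability at most $3^{-n}$. There are $2^n$ labelings, so some choice of $n$ strings includes a successful one for every labeling. Each string allows at most $2^q$ outputs. Together these outputs form an $\epsilon$-list, and hence $N_\epsilon\le n2^q$. ∎

### 6.2 Proof of Theorem 4

**Item 1.** Let $R$ be 0 on $\emptyset$ and $P$, and $\infty$ elsewhere. Draw the labels independently with a common bias, which is either $1/2+2\epsilon$ or $1/2-2\epsilon$. With probability $1-o(1)$, only the constant classifier that matches the bias is $(1+2\epsilon)$-approximate. Distinguishing these two coins with constant advantage takes $\Omega(1/\epsilon^2)$ samples.

**Item 2.** Let $R$ be 0 on $\emptyset$ and $P$, and $b=n/(2(1+\epsilon))$ elsewhere. This is the cut function of a single hyperedge. We have $\mathit{opt}(y)=\min\{|y|,n-|y|,b\}$, so $\{\emptyset,P\}$ is an $\epsilon$-list.

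A $(1+\epsilon)$-approximate classifier has cost at most $n/2$. It must therefore be the majority constant or lie within distance $n/2-b\le n/4$ of $y$. Let $y$ be uniformly random, and allow $cn$ probes for a small constant $c$. The output is within distance $n/4$ of $y$ with probability $o(1)$. By the central limit theorem, it is the majority constant with probability at most $1/2+O(\sqrt c)+o(1)$. The sum is below $2/3$ when $c$ is small.

**Item 3.** Let $R$ be 0 on sets of size at most 1, and $\infty$ elsewhere. If $y$ is a singleton, then $\mathit{opt}(y)=0$, so the algorithm must identify its point. This takes $\Omega(n)$ probes. ∎

### 6.3 Proof of Theorem 5

We hide a set inside the regularizer, following [9, 23]. Let $n$ be even, and split $P$ into pairs. Form $y$ by choosing one point uniformly and independently from each pair. Set $\lambda=4/\epsilon$, $\tau=n/(12\lambda)$, and $\sigma(h)=|h\cap y|-|h\setminus y|$. Define
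$$R_0(h)=\frac\lambda n|h|(n-|h|),\qquad R(h)=R_0(h)-\frac\lambda n\max\{\sigma(h)-\tau,0\}^2.$$

**$R$ is a regularizer with a short list.** For any two distinct points, the mixed second difference of $R_0$ is $-2\lambda/n$. That of the subtracted term has absolute value at most $2\lambda/n$. Hence $R$ is submodular.

With $b_1=|h\cap y|$ and $b_2=|h\setminus y|$,
$$R(h)\ge\frac\lambda n\big(|h|(n-|h|)-\sigma(h)^2\big)=\frac{2\lambda}n\sum_{i=1}^2b_i\left(\frac n2-b_i\right)\ge\frac\lambda2\sum_{i=1}^2\min\left\{b_i,\frac n2-b_i\right\}.$$
So $R\ge0$, and every $h$ is within distance $\epsilon R(h)/2$ of one of $\emptyset$, $P$, $y$, and $P\setminus y$. Lemma 15 gives $N_\epsilon\le4(n+1)$.

**The hidden set is hard to find.** Use $y$ as the labeling. Then $\mathit{opt}(y)\le R(y)\le\lambda\tau=n/12$. A 3-approximate $h$ has $|h\triangle y|\le n/4$, and therefore $\sigma(h)=n/2-|h\triangle y|>\tau$.

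Consider an algorithm that makes at most $\tau/2$ probes and at most $E$ evaluations. Run it with all evaluations answered by $R_0$. Each set that it evaluates or outputs is then determined by its coins and the labels probed so far. Given these, the $\sigma$-value of the set is at most $\tau/2$ plus a sum of at most $n/2$ independent signs. It exceeds $\tau$ with probability at most $e^{-\tau^2/(4n)}$.

Suppose that $E+1\le\frac12e^{\tau^2/(4n)}$. With probability at least $1/2$, none of these sets has $\sigma$-value above $\tau$. In that event the run coincides with the run on $R$, and its output is not 3-approximate. Since $\tau=\Omega(n)$, the theorem follows. ∎

## 7 CONCLUSIONS

For every nonnegative submodular regularizer, the number of labels needed to find a near-optimal classifier is governed by the number of bits needed to name one. The two agree up to a factor $\tilde O(1/\epsilon^2)$ and an arbitrarily small relative increase in $\epsilon$. Neither the dependence on $\epsilon$ nor the increase can be avoided in general. The role of the dominance width in monotone classification is one instance of this statement.

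Our algorithm comes from a minimax argument and is not computationally efficient. Theorem 5 shows that this is inherent for regularizers given by an oracle. It remains open which explicitly given cut functions admit the same probe bound in polynomial time.
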